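# The Critical Discount for Lipschitz Estimates in Reach-Avoid Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted value function of the infinite-horizon reach-avoid (RA) game for continuous-time systems with bounded Lipschitz dynamics. Li, Gong, and Herbert showed that it is the unique Lipschitz viscosity solution of a Hamilton-Jacobi variational inequality when the discount $\gamma$ exceeds the Lipschitz constant $L_f$ of the dynamics. We replace $L_f$ by a critical discount $\gamma_*\le L_f$ that depends only on the Hamiltonian. In every game, their Lipschitz estimate holds above $\gamma_*$ for some equivalent, possibly asymmetric, distance, and it fails below $\gamma_*$ for every such distance. A Poisson bracket inequality near the semipermeable directions bounds $\gamma_*$ from above. For uniformly smooth Hamiltonians, convex or not, this bound is exact. If in addition one player strictly dominates, $\gamma_*$ is the positive part of a Lyapunov exponent, and below it a single problem with a moving target and constraint has a non-Lipschitz value. Without dominance, $\gamma_*$ can be larger. For the Dubins car, $\gamma_*=0$.

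**Index Terms:** Differential games, Hamilton-Jacobi reachability, nonlinear systems, viscosity solutions.

## I. INTRODUCTION

In a reach-avoid (RA) game, a controller must bring the state to a target without leaving a constraint set, while a disturbance tries to stop it. Hamilton-Jacobi (HJ) reachability encodes the game in a value function that solves a variational inequality [2], [3]. On an infinite horizon, a discount makes the Bellman operator contractive [4], [5].

Li, Gong, and Herbert [1] developed this approach for two-player RA games in continuous time. Their central result [1, Prop. 2 and Thm. 3] identifies the discounted value $V_\gamma$ as the unique bounded Lipschitz viscosity solution of a Hamilton-Jacobi-Isaacs variational inequality (HJI-VI). The Lipschitz property requires $\gamma>L_f$. Under this hypothesis the Lipschitz constant of $V_\gamma$ is at most that of the data. Such an estimate is useful because value functions often serve as data for further problems [1, Sec. IV], [6].

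The hypothesis has a price. The experiments in [1] show that a large discount causes false convergence and inaccurate level sets. It is therefore natural to ask how small $\gamma$ may be.

Several sufficient conditions are known for discounted HJ equations. A large discount suffices, and so does coercivity [7]. Barles's weak Bernstein method [8] imposes a structure condition only at large gradients for which the equation can hold. Nonexpansivity gives Lipschitz bounds for all discounts [9], and contraction analysis replaces the Euclidean norm by a Finsler norm [10]. To our knowledge, no earlier work gives a condition that is also necessary for a given RA game.

Our contributions are as follows.

1. For every game and every $\gamma>0$, we find the smallest modulus of continuity, among those dominating the Euclidean one, that the RA solution operator preserves. It solves one variational inequality in doubled variables (Theorem 1).
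2. We prove the theorem of [1] for all $\gamma>\gamma_*$ and show that no equivalent distance gives its estimate for $\gamma<\gamma_*$ (Theorem 2).
3. We bound $\gamma_*$ by a differential inequality that is linear in an unknown Finsler norm (Theorem 3). For uniformly smooth Hamiltonians we prove the converse, with no convexity assumption on the game (Theorem 4).
4. For such Hamiltonians with a strictly dominant player, we express $\gamma_*$ as the positive part of a Lyapunov exponent. It is then also the exact threshold for individual problems with moving targets and constraints (Theorems 5 and 6).

Theorem 1 is modelled on logical characterizations of behavioural metrics [11], [12]; see also [13]. Theorem 3 is a Finsler version of the idea in [8]. Theorem 4 is in the spirit of converse Lyapunov theorems [14].

Section II states the problems. Section III constructs the critical discount, and Section IV evaluates it. Section V gives three examples.

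## II. BACKGROUND

### A. Dynamic System

Consider
$$\dot x=f(x,\mathrm u(t),\mathrm d(t)),\qquad x\in\mathbb R^n, \tag{1}$$
with measurable signals taking values in compact sets $\mathcal U$ and $\mathcal D$. The map $f$ is continuous, bounded by $F$, and $L_f$-Lipschitz in $x$. The disturbance uses non-anticipative strategies $\lambda\in\Lambda$: for every $t$, controls that agree a.e. on $[0,t]$ receive replies that agree a.e. on $[0,t]$. We write $\xi$ for the trajectory from $x$ under $(\mathrm u,\lambda[\mathrm u])$.

The Hamiltonian is
$$H(x,p)=\min_{u\in\mathcal U}\max_{d\in\mathcal D}\,p\cdot f(x,u,d).$$
It is positively homogeneous and $F$-Lipschitz in $p$, and $L_f|p|$-Lipschitz in $x$. This order of optimization corresponds to our information pattern [15]. The opposite order is written in [1], and the two agree under the Isaacs condition, which we do not assume.

### B. The Discounted RA Value Function

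Let $\ell$ and $c$ be bounded and continuous. The target is $\{\ell<0\}$ and the constraint set is $\{c<0\}$. Put
$$C_t=\max_{s\in[0,t]}e^{-\gamma s}c(\xi(s)),\qquad J_t=\max\{e^{-\gamma t}\ell(\xi(t)),C_t\}.$$
For $\gamma>0$, the value function and Bellman operator of [1] are
$$V_\gamma[\ell,c](x)=\sup_{\lambda}\inf_{\mathrm u}\inf_{t\ge0}J_t, \tag{2}$$
$$B_T[g](x)=\sup_\lambda\inf_{\mathrm u}\min\Big\{\min_{t\le T}J_t,\ \max\{e^{-\gamma T}g(\xi(T)),C_T\}\Big\}.$$
We use the dynamic programming principle, $V_\gamma=B_T[V_\gamma]$ and $B_{S+T}=B_SB_T$, and the fact that $B_T$ contracts the supremum norm by $e^{-\gamma T}$. See [1, Thms. 2 and 4] and, for the finite-horizon argument, [3, Cor. 1]. Replacing $\ell$ by $\max\{\ell,c\}$ changes nothing, so we assume $c\le\ell$.

The HJI-VI is
$$\max\big\{\min\{H(x,DV)-\gamma V,\ \ell-V\},\ c-V\big\}=0. \tag{3}$$
An upper semicontinuous $v$ is a *subsolution* if $v\le\ell$ and $H(x,D\phi)\ge\gamma v$ at every local maximum of $v-\phi$ where $v>c$. A lower semicontinuous $w$ is a *supersolution* if $w\ge c$ and $H(x,D\phi)\le\gamma w$ at every local minimum of $w-\phi$ where $w<\ell$. Test functions $\phi$ may equivalently be $C^1$ or $C^2$. We use the same definitions for other Hamiltonians and for $\ell\equiv+\infty$.

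The next two facts are standard. Their proofs are in Appendix A.

**Lemma 1** (Comparison). *Let $G$ satisfy $|G(z,P)-G(z',P)|\le L|P||z-z'|$ and $|G(z,P)-G(z,Q)|\le L|P-Q|$. Consider (3) with Hamiltonian $G$ and continuous $c\le\ell$, allowing $\ell\equiv+\infty$. If $v$ is a subsolution bounded above and $w$ is a supersolution bounded below, then $v\le w$.*

**Lemma 2** (Well-posedness). *For every $\gamma>0$, $V_\gamma[\ell,c]$ is continuous and is the unique viscosity solution of (3). If uniformly bounded data converge locally uniformly, so do the values.*

### C. The Regularity Problems

Let $r_0(x,y)=\min\{|x-y|,2\}$. The cap reflects that we normalize data to take values in $[-1,1]$.

**Definition 1.** A *gauge* is a continuous function $r$ with $r_0\le r\le2$, $r(x,x)=0$, and $r(x,z)\le r(x,y)+r(y,z)$. For any $r\ge0$, let
$$\mathcal B_r=\{g:\ |g|\le1,\ g(x)-g(y)\le r(x,y)\text{ for all }x,y\}.$$
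We call $r$ *invariant* for $\gamma$ if $\ell,c\in\mathcal B_r$ implies $V_\gamma[\ell,c]\in\mathcal B_r$.

The estimate of [1] says that $r_0$ is invariant when $\gamma>L_f$.

**Definition 2.** The class $\mathcal F_\gamma$ of *nested values* is the smallest class that contains $\mathcal B_{r_0}$ and is closed under $(\ell,c)\mapsto V_\gamma[\ell,c]$, pairwise maxima and minima, and the clipped shifts $g\mapsto\max\{-1,\min\{g+a,1\}\}$, $a\in\mathbb R$.

**Problem 1:** Find the smallest invariant gauge and the best common modulus of continuity of $\mathcal F_\gamma$.

**Problem 2:** Determine from $H$ the threshold on $\gamma$ above which these are bounded by a multiple of $|x-y|$.

## III. THE OPTIMAL MODULUS AND THE CRITICAL DISCOUNT

### A. Definition and Properties

For a covector $(p,-q)$ at $(x,y)$, define
$$G_\gamma(x,y,p,-q)=\min\{H(x,p),\gamma\}-\max\{H(y,q),-\gamma\}.$$
This is at most the usual doubled Hamiltonian $H(x,p)-H(y,q)$. The truncations encode the bound $|\gamma V|\le\gamma$. Consider
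$$\max\{G_\gamma(x,y,D\rho)-\gamma\rho,\ r_0-\rho\}=0\quad\text{in }\mathbb R^{2n}. \tag{4}$$
Lemma 1 applies to this equation.

A function that vanishes on the diagonal automatically satisfies the differential inequality for supersolutions there. Indeed, a test function touching it from below at $(x,x)$ has $p=q$, so $G_\gamma\le0$.

**Proposition 1** (Existence). *Equation (4) has a unique bounded continuous solution $\rho_\gamma$. If $0<\alpha\le1$ and $\alpha L_f\le\gamma$, then*
$$r_0\le\rho_\gamma\le\min\{2,\ 2^{1-\alpha}|x-y|^\alpha\}. \tag{5}$$

*Proof.* Let $r=2^{1-\alpha}|x-y|^\alpha\ge r_0$. Off the diagonal its gradient is $(p,-p)$, and
$$G_\gamma\le L_f|p||x-y|=\alpha L_fr\le\gamma r.$$
Thus $r$ is a supersolution. So is the constant $2$, and $r_0$ is a subsolution. Perron's method [16] gives a function satisfying (5) whose upper and lower semicontinuous envelopes are a subsolution and a supersolution. Lemma 1 gives continuity and uniqueness. ∎

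**Definition 3.** The *critical discount* is
$$\gamma_*=\inf\{\gamma>0:K_\gamma<\infty\},\qquad K_\gamma=\sup_{x\ne y}\frac{\rho_\gamma(x,y)}{|x-y|}.$$

### B. Hamilton-Jacobi Characterization

**Theorem 1** (Optimal Modulus). *Let $\gamma>0$. A gauge is invariant if and only if it is a supersolution of (4). Moreover, $\rho_\gamma$ is the smallest invariant gauge, and*
$$\rho_\gamma(x,y)=\sup_{g\in\mathcal F_\gamma}\,[g(x)-g(y)]. \tag{6}$$

*Proof. Step 1: supersolutions are invariant.* Let $r$ be a continuous supersolution that vanishes on the diagonal. Take $c\le\ell$ in $\mathcal B_r$, and put $V=V_\gamma[\ell,c]$ and $W(x,y)=V(x)-V(y)$. Since $c\le V\le\ell$, we have $|V|\le1$.

If $V(x)=c(x)$, then $W\le c(x)-c(y)\le r$. If $V(y)=\ell(y)$, then $W\le\ell(x)-\ell(y)\le r$. Hence, at a point where $W>r$, the gradient $(p,-q)$ of a test function touching $W$ from above satisfies
$$H(x,p)\ge\gamma V(x),\qquad H(y,q)\le\gamma V(y).$$
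Together with $|V|\le1$, this gives $G_\gamma\ge\gamma W$. Lemma 1, with lower obstacle $r$, yields $W\le r$.

*Step 2: invariant gauges are supersolutions.* Let $r$ be an invariant gauge. Suppose that a $C^2$ function touches $r$ from below at $(x_0,y_0)$, with gradient $(p,-q)$ and $G_\gamma>\gamma r(x_0,y_0)$. Choose $a,b$ such that
$$a-b=r(x_0,y_0),\quad \gamma a<\min\{H(x_0,p),\gamma\},\quad \gamma b>\max\{H(y_0,q),-\gamma\}.$$
Then $-1<b\le a<1$. Set
$$\phi(x)=a+p\cdot(x-x_0)-k|x-x_0|^2,\qquad \psi(y)=b+q\cdot(y-y_0)+k|y-y_0|^2,$$
and $\hat\psi=\psi+|y-y_0|^2$. Let $X,Y$ be the closed balls of radius $\sigma$ about $x_0,y_0$. For $k$ large and then $\sigma$ small, we have on $X\times Y$
$$\phi(x)-\psi(y)\le r(x,y),\qquad |\phi|,|\psi|<1,\qquad H(y,D\hat\psi)<\gamma\hat\psi.$$
Define the data
$$c(z)=\min\Big\{1,\ \min_{y\in Y}[\psi(y)+r(z,y)]\Big\},\qquad \ell=\min\{c+\sigma^2,1\}.$$
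They belong to $\mathcal B_r$ by the triangle inequality. Also $c\ge\phi$ on $X$ and $c\le\psi$ on $Y$. Let $V=V_\gamma[\ell,c]$.

First, $V(x_0)>a$. Otherwise $V(x_0)=c(x_0)=a<\ell(x_0)$, and $\phi$ touches $V$ from below at $x_0$. This gives $H(x_0,p)\le\gamma a$, contrary to the choice of $a$.

Second, $V(y_0)\le b$. On $\partial Y$ we have $V\le\ell\le\hat\psi$. A positive maximum of $V-\hat\psi$ on $Y$ would therefore be interior, with $V>c$. At that point $H(y,D\hat\psi)\ge\gamma V>\gamma\hat\psi$, which is impossible.

Thus $V(x_0)-V(y_0)>r(x_0,y_0)$, contradicting invariance.

*Step 3: identification of $\rho_\gamma$.* Let $r$ denote the right side of (6). By Step 1, $\mathcal B_{\rho_\gamma}$ is closed under the operations of Definition 2, so $r\le\rho_\gamma$. The functions $r_0(\cdot,y)-1$ show that $r\ge r_0$. The triangle inequality is immediate, and with (5) it gives continuity. So $r$ is a gauge.

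Take $g\in\mathcal B_r$, $\varepsilon>0$, and points with $g(x)\ge g(y)$. Some $h\in\mathcal F_\gamma$ satisfies $h(x)-h(y)\ge g(x)-g(y)-\varepsilon$. Shift $h$ by $g(y)-h(y)$, clip it, and take the minimum with the constant $g(x)$. The result lies in $\mathcal F_\gamma$ and is within $\varepsilon$ of $g$ at both points. By the lattice form of the Stone-Weierstrass theorem, $g$ is a locally uniform limit of members of $\mathcal F_\gamma$.

Lemma 2 now shows that $r$ is invariant. By Step 2 and Lemma 1, every invariant gauge is at least $\rho_\gamma$. Hence $r=\rho_\gamma$. ∎

We can now improve the theorem of [1].

**Theorem 2** (Unique Lipschitz Solution Above the Critical Discount). *We have $0\le\gamma_*\le L_f$. Let $\ell,c$ be $m$-Lipschitz and bounded in modulus by $m>0$.*

*(a) If $\gamma>\gamma_*$, then $K_\gamma<\infty$, and the unique viscosity solution $V_\gamma[\ell,c]$ of (3) is $mK_\gamma$-Lipschitz. All nested values are $K_\gamma$-Lipschitz, and no smaller constant works for all of them.*

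*(b) If $0<\gamma\le\gamma_*$, then $V_\gamma[\ell,c]$ is Hölder continuous of every order $\alpha<\gamma/\gamma_*$.*

*(c) If $0<\gamma<\gamma_*$, then no gauge bounded by a multiple of $|x-y|$ is invariant, and the nested values have no common Lipschitz constant.*

*Proof.* By (5), $K_\gamma=1$ for $\gamma\ge L_f$. For $k\ge1$ we have $G_{k\gamma}(x,y,kP)=kG_\gamma(x,y,P)$, so $k\rho_\gamma$ is a supersolution for the discount $k\gamma$. Thus $K_{k\gamma}\le kK_\gamma$, and $K_\gamma$ is finite for all $\gamma>\gamma_*$. Parts (a) and (c) follow from Theorem 1 and the identity $V_\gamma[\ell,c]=mV_\gamma[\ell/m,c/m]$.

For (b), let $S(s)=\operatorname{sgn}(s)|s|^{1/\alpha}$. This increasing homeomorphism commutes with the extrema in (2), so
$$S\circ V_\gamma[\ell,c]=V_{\gamma/\alpha}[S\circ\ell,S\circ c].$$
The right side is Lipschitz by (a), and $S^{-1}$ is $\alpha$-Hölder. ∎

**Remark 1** (The Certified Set). The set $\{V_\gamma<0\}$ does not depend on $\gamma$. It consists of the states for which there are $T,\varepsilon>0$ such that, against every strategy, some control reaches $\{\ell\le-\varepsilon\}$ by time $T$ within $\{c\le-\varepsilon\}$. Lowering the discount therefore loses no certified states. Identifying such level sets with winning sets requires additional care [17], and we do not use that identification.

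### C. Moving Targets and Value Iteration

Time-dependent data are handled by adding a clock state with $\dot t=1$. The Hamiltonian of this *clocked system* is $p_0+H(x,p)$.

**Corollary 1** (Moving Targets). *If $\gamma>\gamma_*$ and $\ell(t,x),c(t,x)$ are bounded and Lipschitz, then the value of the clocked system is Lipschitz in $(t,x)$.*

*Proof.* Put $k=1+1/\gamma$ and $r=k\rho_\gamma(x,y)+|t-s|$. A test function touching $r$ from below has time derivatives $(p_0,-p_0)$ with $|p_0|\le1$. Write its spatial gradient as $(kp,-kq)$. The doubled Hamiltonian of the clocked system equals
$$\min\{kH(x,p),\gamma-p_0\}-\max\{kH(y,q),-\gamma-p_0\}\le kG_\gamma(x,y,p,-q)\le\gamma r.$$
Apply Step 1 of Theorem 1. ∎

**Corollary 2** (Value Iteration). *Let $\gamma>\gamma_*$, and let $c\le V^0\le\ell$ be bounded and Lipschitz. Then the functions $B_T[V^0]$ are Lipschitz uniformly in $T$. For $0<\alpha<1$,*
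$$\|B_T[V^0]-V_\gamma\|_{C^{0,\alpha}}\le Ce^{-(1-\alpha)\gamma T}.$$

*Proof.* Put $t^-=\max\{-t,0\}$ and $W(t,x)=B_{t^-}[V^0](x)$. Along any trajectory, the discounted values of $\ell,c,V^0$ change at a rate bounded by some $k$. Hence
$$\max\{c,V^0-kt^-\}\le W\le\min\{\ell,V^0+kt^-\}.$$
For $t<0$, the continuous function $W$ satisfies the dynamic programming principle of the clocked system. By Appendix A it satisfies the viscosity inequalities there. For $t\ge0$ the two displayed bounds coincide. Thus $W$ solves the clocked HJI-VI with these bounds as obstacles, and Corollary 1 makes it Lipschitz. Interpolate with the contraction estimate. ∎

## IV. EVALUATION OF THE CRITICAL DISCOUNT

Covectors with $H(x,p)=0$ are the normals of Isaacs's semipermeable surfaces [18]. We show that it suffices to examine $H$ on the cones
$$\Gamma_\eta=\{(x,p):|H(x,p)|<\eta|p|\},$$
with $\eta>0$ arbitrarily small.

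### A. A Certificate for Every Game

**Definition 4.** A *co-metric* is a function $N(x,p)$ that is positively homogeneous in $p$, smooth for $p\ne0$, and satisfies $D_p^2(N^2)>0$ and $C^{-1}|p|\le N\le C|p|$ for some $C$. It *certifies* $\gamma>0$ if, for some $\eta>0$,
$$\{H,N\}:=H_x\cdot N_p-H_p\cdot N_x\le\gamma N\quad\text{a.e. on }\Gamma_\eta. \tag{7}$$

**Theorem 3** (Certificate). *If a co-metric certifies $\gamma$, then $K_\gamma<\infty$. In particular, $\gamma_*\le\gamma$.*

*Proof.* Let $\varrho(x,y)$ be the distance from $y$ to $x$ for the Finsler norm dual to $N$. Then $C^{-1}|x-y|\le\varrho\le C|x-y|$, so this distance is complete.

Fix $x\ne y$ and put $L=\varrho(x,y)$. The Hopf-Rinow theorem [19] gives a minimizing unit-speed geodesic from $y$ to $x$. Its Legendre lift $(x(s),p(s))$ follows the vector field $Y=(N_p,-N_x)$ on $\{N=1\}$. The length of the curve
$$s\mapsto x(s)+(1-s/L)(y'-y)+(s/L)(x'-x)$$
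is a $C^1$ function of $(x',y')$ near $(x,y)$ that touches $\varrho$ from above. By the first variation formula its gradient is $(p(L),-p(0))$. Any test function touching $\varrho$ from below has the same gradient, which we write as $(p,-q)$.

Put $\eta'=\eta/C$, and let $h$ be $H/N$ clipped to $[-\eta',\eta']$. We have $YN=0$ and $YH=\{H,N\}$, so (7) gives $Yh\le\gamma$ a.e. The function $h$ is locally Lipschitz for $p\ne0$. In flow-box coordinates the inequality integrates along almost every orbit of $Y$, and then along every orbit by continuity. Therefore
$$\min\{H(x,p),\eta'\}-\max\{H(y,q),-\eta'\}\le h(x,p)-h(y,q)\le\gamma\varrho(x,y).$$
For $k\ge\max\{C,\gamma/\eta'\}$, it follows that $k\varrho$ is a supersolution of (4). Lemma 1 gives $\rho_\gamma\le kC|x-y|$. ∎

### B. The Converse for Smooth Hamiltonians

For the rest of this section we make the following assumption.

**(S)** $H$ is $C^3$ for $p\ne0$, and its derivatives up to order three are bounded on $\mathbb R^n\times\{|p|=1\}$.

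Let $\Phi_t$ be the flow of the characteristic system
$$\dot x=-H_p(x,p),\qquad\dot p=H_x(x,p). \tag{8}$$
It conserves $H$, and it changes $|p|$ by a factor between $e^{-L_f|t|}$ and $e^{L_f|t|}$. The derivative of $N$ along it is $\{H,N\}$.

We call $N_0$ a *rough certificate* for $\gamma>0$ if it is upper semicontinuous, sublinear in $p$, comparable to $|p|$, and, for some $\eta,\tau>0$,
$$N_0(\Phi_t(x,p))\le e^{\gamma t}N_0(x,p)\qquad\text{for }(x,p)\in\Gamma_\eta,\ 0\le t\le\tau. \tag{9}$$

For $\theta>0$, let $\Theta$ denote an odd $C^1$ function with $0\le\Theta'\le1$, $|\Theta|\le2\theta$, and $\Theta(s)=s$ on $[-\theta,\theta]$.

The main step is to extract a rough certificate from the behaviour of $\rho_\gamma$ at the diagonal.

**Lemma 3** (Propagation). *Assume (S) and $K=K_\gamma<\infty$. Then*
$$N_0(x,p)=\limsup_{y,y'\to x,\ y\ne y'}\frac{p\cdot(y-y')}{\rho_\gamma(y,y')}$$
*is a rough certificate for $\gamma$.*

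*Proof.* The function $N_0$ is sublinear in $p$ and satisfies $|p|/K\le N_0\le|p|$. It is upper semicontinuous in $x$ and 1-Lipschitz in $p$, hence jointly upper semicontinuous.

Put $\eta=\gamma/(2K)$. Fix $(x_0,p_0)\in\Gamma_\eta$ with $|p_0|=1$, and fix $\nu>N_0(x_0,p_0)$. Note that $\nu>1/K$. For small $\sigma\le1/20$,
$$P\cdot(y-y')\le\nu\rho_\gamma(y,y')\quad\text{if }|y-x_0|,|y'-x_0|\le2\sigma,\ |P-p_0|\le\sigma. \tag{10}$$
Let $(x(t),p(t))$ be any characteristic with $|x(0)-x_0|<\sigma$ and $|p(0)-p_0|<\sigma$.

*Step 1: local barriers.* With $z=y-x(t)$, define
$$\phi^\pm(t,y)=p(t)\cdot z\pm k(t)|z|^2,\qquad k(t)=1+C_1t.$$
Choose $\tau$ with $e^{L_f\tau}\le3/2$ and $C_1\tau\le1$. For $t\le\tau$ and $|z|\le\sigma$, the segments from $p(t)$ to $D\phi^\pm$ lie in $\{1/4\le|p|\le2\}$. Euler's identity gives
$$\partial_t\phi^\pm=H+H_x\cdot z\pm2kH_p\cdot z\pm C_1|z|^2,$$
where $H$ and its derivatives are evaluated at $(x(t),p(t))$. The first three terms are the first-order expansion of $H(y,D\phi^\pm)$. By (S), a constant $C_1$ depending only on $H$ ensures
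$$\partial_t\phi^-\le H(y,D\phi^-),\qquad \partial_t\phi^+\ge H(y,D\phi^+).$$
In particular, $\tau$ depends only on $H$. Since $H$ is conserved, we may shrink $\sigma$ so that $|H(y,D\phi^\pm)|\le\gamma/K$.

*Step 2: comparison in a tube.* On the compact set $Q$ where $0\le t\le\tau$ and $|y-x(t)|,|y'-x(t)|\le\sigma$, put
$$W(t,y,y')=\nu^{-1}e^{-\gamma t}\big[\Theta(\phi^-(t,y))-\Theta(\phi^+(t,y'))\big],$$
with $8K\theta<\sigma^2$. By homogeneity,
$$\partial_tW+\gamma W\le H(y,D_yW)-H(y',-D_{y'}W)=G_\gamma(y,y',DW). \tag{11}$$
The equality holds because both Hamiltonians have modulus at most $\gamma/(K\nu)\le\gamma$.

We claim that $W\le\rho_\gamma$ on $Q$. At $t=0$ this follows from (10). Suppose $W>\rho_\gamma$ at some point. Then $|y-y'|<4K\theta$, because $W\le4K\theta$. Also $\phi^-(t,y)>\phi^+(t,y')$, so
$$|y-x(t)|^2+|y'-x(t)|^2<2|y-y'|<\sigma^2.$$
A positive maximum of $W-\rho_\gamma$ thus occurs at a positive time and away from the lateral boundary. There $\partial_tW\ge0$, and the supersolution property gives $G_\gamma(y,y',DW)\le\gamma\rho_\gamma$. This contradicts (11) and proves the claim.

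*Step 3: conclusion.* Taking $y'=x(t)$ gives
$$p(t)\cdot(y-y')-2|y-y'|^2\le\nu e^{\gamma t}\rho_\gamma(y,y')\qquad\text{for }|y-y'|\le\theta/3.$$
Here $\theta$ does not depend on the characteristic. Let $(x_1,p_1)=\Phi_t(x_0,p_0)$. Since $\Phi_t$ is a homeomorphism, for each $y'$ near $x_1$ one of our characteristics passes through $(y',p_1)$ at time $t$. Dividing by $\rho_\gamma\ge|y-y'|$ gives $N_0(x_1,p_1)\le\nu e^{\gamma t}$. Let $\nu\downarrow N_0(x_0,p_0)$. ∎

**Lemma 4** (Smoothing). *Assume (S). If $\gamma$ has a rough certificate, then every $\gamma'>\gamma$ is certified by a co-metric.*

The proof is in Appendix B.

**Theorem 4** (Variational Formula). *Under (S),*
$$\gamma_*=\inf_N\ \lim_{\eta\downarrow0}\ \sup_{\Gamma_\eta}\left(\frac{\{H,N\}}{N}\right)^{+},$$
*where $N$ ranges over co-metrics and the supremum over an empty set is $0$.*

*Proof.* The right side is the infimum of the certified discounts. It is at least $\gamma_*$ by Theorem 3. By Theorem 2 and Lemmas 3 and 4, every discount above $\gamma_*$ is certified. ∎

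### C. Games With a Dominant Player

Let $a(t)$ be the supremum of $|p(t)|$ over solutions of (8) with $|p(0)|=1$. This function is submultiplicative, so the top Lyapunov exponent of the costate is
$$\chi=\lim_{t\to\infty}t^{-1}\log a(t)=\inf_{t>0}t^{-1}\log a(t).$$

We say that *the control strictly dominates* if $H$ is concave in $p$ and, for some $\nu>0$, $H_{pp}[v,v]\le-\nu|v|^2$ whenever $|p|=1$ and $v\perp p$. *The disturbance strictly dominates* if this holds for $-H$. An example is $\dot x=b(x)+u+d$, with inputs in centered balls of different radii.

**Theorem 5** (Lyapunov Formula). *Under (S), $\gamma_*\ge\max\{\chi,0\}$. Equality holds if one player strictly dominates.*

*Proof.* Let $N$ certify $\gamma>\gamma_*$, and put $R=\max\{1,F/\eta\}$. A characteristic with $|p(0)|=1$ has $|H|\le F$, so it lies in $\Gamma_\eta$ whenever $|p|>R$. Integrating (7) from the last time at which $|p|\le R$ gives $a(t)\le C^2Re^{\gamma t}$. Hence $\chi\le\gamma$. This argument does not use the convexity of $N$.

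Now suppose the control strictly dominates, and let $\gamma'>\gamma>\max\{\chi,0\}$. Choose $T>0$ with $a(T)\le e^{\gamma T}$, and set
$$M(x,p)=\int_0^Te^{-\gamma t}|p(t)|\,dt,\qquad (x(t),p(t))=\Phi_t(x,p).$$
Then $M$ is positively homogeneous, $M\ge2\mu|p|$ for some $\mu>0$, and
$$\{H,M\}=\gamma M+e^{-\gamma T}|p(T)|-|p|\le\gamma M.$$
By (S), $M_{pp}$ is bounded on $|p|=1$. Both $M_{pp}$ and $H_{pp}$ annihilate $p$, so $M_{pp}-kH_{pp}\ge0$ for large $k$. Thus
$$N_0=\max\{M-kH,\ \mu|p|\}$$
is sublinear and comparable to $|p|$. (For $n=1$, positivity and homogeneity already give sublinearity.)

For small $\eta$, on $\Gamma_{2\eta}$ we have $N_0=M-kH$ and $\{H,N_0\}\le\gamma M\le\gamma'N_0$. Characteristics from $\Gamma_\eta$ stay in $\Gamma_{2\eta}$ for a uniform time, so $N_0$ is a rough certificate for $\gamma'$. Lemma 4 and Theorem 3 give $\gamma_*\le\gamma'$. If the disturbance strictly dominates, use $M+kH$ instead. ∎

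For these games, regularity fails below $\gamma_*$ without any nesting.

**Theorem 6** (Exact Threshold for a Single Problem). *Assume (S) and that one player strictly dominates. If $\gamma>\gamma_*$, all bounded Lipschitz data $\ell(t,x),c(t,x)$ give a globally Lipschitz value. If $0<\gamma<\gamma_*$, some such data give a value that is not globally Lipschitz.*

*Proof.* The first assertion is Corollary 1. For the second, $\gamma<\chi$ by Theorem 5. The substitution
$$(V,\ell,c,H(x,p))\mapsto(-V,-c,-\ell,-H(x,-p))$$
preserves the clocked HJI-VI and $\chi$. We may therefore assume that $H$ is concave.

*Step 1: the data.* Take intervals $I_j=[s_j,t_j]$ with $t_j=s_j+j$ and $s_{j+1}=t_j+1$. Since $a(j)\ge e^{\chi j}$, there are solutions of $\dot\xi_j=H_p$, $\dot p_j=-H_x$ on $I_j$ with
$$|p_j(t_j)|=\tfrac12,\qquad |p_j(s_j)|\ge\tfrac14e^{\chi j}.$$
Let $\Xi$ be the union of the graphs of the $\xi_j$, and let $E$ be the set of their final points. Measuring distance in the norm $(F+1)|t|+|x|$, define
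$$c=\min\{1,\operatorname{dist}(\cdot,\Xi)\},\qquad \ell=\min\{1,\operatorname{dist}(\cdot,E)\}.$$
Let $V$ solve the clocked HJI-VI with these data. Since $|\dot\xi_j|\le F$, for $t\in I_j$ we have
$$c=\min\{1,|x-\xi_j(t)|\},\qquad \ell\ge\min\{1,t_j-t\}.$$

*Step 2: an upper bound.* Let $w=0$ on $\Xi$ and $w=1$ elsewhere. Then $w\ge c$, and $w<\ell$ only on $\Xi\setminus E$. A test function touching $w$ from below there satisfies $\phi_t+D_x\phi\cdot\dot\xi_j\le0$. Concavity and homogeneity give $H(\xi_j,q)\le q\cdot\dot\xi_j$ for all $q$. Hence $w$ is a supersolution, and $V=0$ on $\Xi$.

*Step 3: a lower bound.* Fix $j$ and write $z=x-\xi_j(t)$. For $t\in I_j$, put
$$\psi=p_j(t)\cdot z-A\theta^2(t_j-t),\qquad v=e^{-\gamma(t_j-t)}\max\{\Theta(\psi),0\}.$$
Put $v=0$ at all other times. Then $v$ is upper semicontinuous.

Choose $h\in(0,1)$ with $|p_j|\le1$ on $[t_j-h,t_j]$, and take $2\theta\le h$. On that interval $v\le c$. Earlier in $I_j$ we have $v\le2\theta\le\ell$. Thus $v\le\ell$ everywhere.

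Wherever $v>c$, we have $s_j\le t<t_j$, $\psi>0$, and $|z|<2\theta$. There
$$\psi_t+H(x,p_j)=H(\xi_j+z,p_j)-H(\xi_j,p_j)-H_x(\xi_j,p_j)\cdot z+A\theta^2\ge0,$$
for a constant $A$ that depends on $j$ but not on $\theta$. Consequently $v_t+H(x,D_xv)\ge\gamma v$, with a right derivative in time. A test function touching $v$ from above there has $D_x\phi=D_xv$ and $\phi_t\ge v_t$. So $v$ is a subsolution, and $v\le V$.

At $t=s_j$, take $z=\theta p_j(s_j)/|p_j(s_j)|^2$ and let $\theta\downarrow0$. The Lipschitz constant of $V(s_j,\cdot)$ is at least
$$e^{-\gamma j}|p_j(s_j)|\ge\tfrac14e^{(\chi-\gamma)j},$$
which is unbounded in $j$. ∎

**Remark 2** (Scope of Optimality). For a general game, optimality of $\gamma_*$ means Theorem 2(c). We do not prove that every game has a single non-Lipschitz value below $\gamma_*$, and Theorem 6 uses moving data. Section V-B exhibits the failure with time-independent data. We also leave open the endpoint $\gamma=\gamma_*$.

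## V. EXAMPLES

### A. The Dubins Car

The example of [1] has
$$H=v(p_1\cos x_3+p_2\sin x_3)+h(p),$$
where $h$ collects the input terms. Here $L_f=v$. Put $k=\max\{1,v/\gamma\}$ and
$$r=|(x_1-y_1,x_2-y_2)|+k|x_3-y_3|.$$
A test function touching $r$ from below has $p=q$ and $|(p_1,p_2)|\le1$. Hence $G_\gamma\le v|x_3-y_3|\le\gamma r$, and $K_\gamma\le\sqrt{1+k^2}$. Thus $\gamma_*=0$, and the restriction $\gamma>v$ can be dropped.

### B. Navigation in a Current

Let $\dot x=b\sin(kx_1)e_1+u+d$, with $b,k>0$, $|u|\le a_u$, and $|d|\le a_d$. With $s=a_u-a_d$,
$$H=b\sin(kx_1)p_1-s|p|.$$
Both $L_f$ and the one-sided Lipschitz constant of $f$ equal $bk$. In contrast,
$$\gamma_*=\kappa:=k\sqrt{(b^2-s^2)^+}.$$

For the upper bound, take $N=|p|$. Then $\{H,N\}/N=bk\cos(kx_1)p_1^2/|p|^2$. Where $H=0$ we have $b|\sin(kx_1)|\ge|s|$, so this ratio is at most $\kappa$. By periodicity and compactness, $N$ certifies every $\gamma>\kappa$.

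For the lower bound, let $0<\gamma<\kappa$. The function $\beta(x_1)=b\sin(kx_1)-s$ has a zero $\bar x$ with $\beta'(\bar x)=\kappa$. On a small closed interval $I$ about $\bar x$, the equation $\beta V'=\gamma V$ has, away from $\bar x$, the increasing solution
$$V=\operatorname{sgn}(x_1-\bar x)\,|x_1-\bar x|^{\gamma/\kappa}e^{g(x_1)},$$
with $g$ smooth. Extend $V$ continuously by constants. Choose bounded Lipschitz $c\le V\le\ell$, both equal to $V$ for $x_1$ outside the interior of $I$.

No test function touches $V$ where $x_1=\bar x$, so $V$ solves (3) and is the value function. It is Hölder of order $\gamma/\kappa$ and of no higher order. This proves the formula and shows that the bound $\gamma/\gamma_*$ in Theorem 2(b) cannot be raised.

### C. A Game With $\chi\le0<\gamma_*$

The dominance assumption in Theorem 5 cannot be removed. We construct a $\mathbb Z^2$-periodic planar game satisfying (S).

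*Construction.* Take pairwise independent vectors $a_1,a_2,a_3$ of irrational slope with $a_1+a_2+a_3=0$. Near three distinct points $x^i$ of the torus, use the coordinates $s=a_i\cdot(x-x^i)$ and $s'=a_i^\perp\cdot(x-x^i)$. Set
$$\psi_i=-\tfrac34\,\delta\,\varphi(s/\delta)\,\zeta(s'),\qquad\omega_i=a_i+D\psi_i.$$
Here $\varphi,\zeta\in C_c^\infty(\mathbb R)$ satisfy $\varphi'\le1$ and $0\le\zeta\le1$, with $\varphi(s)=s$ and $\zeta=1$ near $0$. Choose the supports of the $\psi_i$ disjoint.

For small $\delta$, each $\omega_i$ is within $O(\delta)$ of a multiple of $a_i$ with coefficient at least $1/4$. The $\omega_i$ are then pairwise independent everywhere. On a disc $O_i$ about $x^i$,
$$\omega_i=-\tfrac14(\omega_j+\omega_k),\qquad\{i,j,k\}=\{1,2,3\}. \tag{12}$$
Define $H(x,p)=|p|^{-2}\prod_i\det(\omega_i(x),p)$, with $H(x,0)=0$.

As in [15], this is the Hamiltonian of a game. If $H$ is $L$-Lipschitz in $p$, take $|u|=1$, $|d|\le1$, and $f=H(x,u)u+2L(d-(d\cdot u)^+u)$. Then
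$$\max_dp\cdot f=H(x,u)\,u\cdot p+2L\operatorname{dist}(p,\mathbb R_+u)\ge H(x,p),$$
with equality at $u=p/|p|$.

*The Lyapunov exponent.* Each $\omega_i$ is a gradient on $\mathbb R^2$ with $H(x,\pm\omega_i)=0$. Hence (8) preserves the graphs of $\pm\omega_i$. Choose a smooth periodic $M>0$ on $p\neq0$, positively homogeneous in $p$, with $M(x,\pm\omega_i)=1$. Then $\{H,M\}=0$ where $H=0$. By compactness, $M$ satisfies (7) for every $\gamma>0$. The first argument in the proof of Theorem 5 gives $\chi\le0$.

*The critical discount.* Suppose a co-metric $N$ certifies $\gamma$. Put
$$n_i(x)=\sup_{z\in\mathbb Z^2,\ \pm}N(x+z,\pm\omega_i(x)),\qquad m_i=\inf n_i>0.$$
Since $H$ is odd in $p$, both graphs of $\pm\omega_i$ project to the flow $\dot x=-H_p(x,\omega_i)$. Along this flow, $n_i$ grows by at most $e^{\gamma t}$.

The flow has no rest points and follows the level curves of $a_i\cdot x+\psi_i$. The torus diffeomorphism $x\mapsto x+\psi_i(x)a_i/|a_i|^2$ maps these curves to lines of irrational slope. Every forward orbit is therefore dense.

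By compactness there is $T$, independent of $N$ and $\gamma$, such that every orbit of duration $T$ contains a full chord close to the center of each $O_i$. Chords from different flows are transversal straight segments. Thus any such orbits of flows $j$ and $k$ cross in $O_i$. Sublinearity and (12) give
$$m_i\le\tfrac14e^{\gamma T}(m_j+m_k).$$
Choosing $i$ with $m_i$ largest yields $e^{\gamma T}\ge2$. By Theorem 4, $\gamma_*\ge T^{-1}\log2>0$.

## VI. CONCLUSIONS

The discounted RA value is the unique Lipschitz solution of its HJI-VI for all $\gamma>\gamma_*$, and $\gamma_*$ is the exact threshold for an invariant Lipschitz estimate. Under (S), it is given by a variational formula over Finsler norms that involves only nearly semipermeable directions. With a strictly dominant player, this formula reduces to the positive part of a Lyapunov exponent. The exact threshold for individual time-independent problems in a general game remains open. It is at most $\gamma_*$.

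## APPENDIX

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Suppose $v(z_0)-w(z_0)=2\delta>0$. Let $\langle z\rangle=\sqrt{1+|z|^2}$, and choose $\beta>0$ with $\beta\langle z_0\rangle\le\delta$ and $L\beta<\gamma\delta$. The function
$$v(z)-w(z')-\frac{|z-z'|^2}{2\varepsilon}-\beta\langle z\rangle$$
attains its maximum at a point where $v(z)-w(z')\ge\delta$. As $\varepsilon\downarrow0$, these points stay bounded and $|z-z'|^2/\varepsilon\to0$ [20, Lemma 3.1]. Since $w\ge c$ and $v\le\ell$, continuity of the obstacles gives $v(z)>c(z)$ and $w(z')<\ell(z')$ for small $\varepsilon$. Subtracting the viscosity inequalities gives
$$\gamma\delta\le L|z-z'|^2/\varepsilon+L\beta,$$
a contradiction in the limit. ∎

*Lemma 2.* The payoff in (2) is 1-Lipschitz in the supremum norm of the signals $e^{-\gamma t}\ell(\xi(t))$ and $e^{-\gamma t}c(\xi(t))$. Their tails are uniformly small. Grönwall's inequality on bounded time intervals and the bound $|f|\le F$ give both continuity assertions.

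Write $V=V_\gamma[\ell,c]$. Clearly $c\le V\le\ell$. Put $S_h=\sup_\lambda\inf_{\mathrm u}e^{-\gamma h}V(\xi(h))$. If $V(x)>c(x)$, then for small $h$ the quantity $C_h$ is uniformly below $V(x)$, and $V=B_h[V]$ gives $V(x)\le S_h$. If $V(x)<\ell(x)$, then $\min_{t\le h}J_t$ is uniformly above $V(x)$, and we obtain $V(x)\ge S_h$.

For $\phi\in C^1$,
$$\sup_\lambda\inf_{\mathrm u}\phi(\xi(h))=\phi(x)+hH(x,D\phi(x))+o(h).$$
A constant minimizing control proves one inequality. The other follows by answering each $\mathrm u(t)$ with a Borel choice of maximizer of $D\phi(x)\cdot f(x,\mathrm u(t),\cdot)$. Applying this expansion to test functions shows that $V$ solves (3). Every solution lies between $c$ and $\ell$, so Lemma 1 gives uniqueness. ∎

### B. Proof of Lemma 4

Let $C^{-1}|p|\le N_0\le C|p|$. We regularize by translations in $x$ and linear maps in $p$, which preserve sublinearity. Matrices carry the Frobenius norm.

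*Step 1: a Lipschitz certificate.* For $\delta,\varepsilon>0$, set
$$\kappa(w,A)=\Big(1+\frac{|w|^2+|A|^2}{\varepsilon^2}\Big)^{-\delta},\qquad N_1(x,p)=\max_{w\in\mathbb R^n,\ |A|\le1/2}\kappa(w,A)\,N_0(x+w,(I+A)p).$$
The maximum exists by upper semicontinuity and the decay of $\kappa$. The function $N_1$ is sublinear in $p$, and $N_0\le N_1\le\frac32C|p|$. Since $\log\kappa$ is Lipschitz in $w$, $N_1$ is Lipschitz on $\mathbb R^n\times\{|p|\le2\}$.

For $p\ne0$, a maximizer has $\kappa\ge2/(3C^2)$, so
$$|w|^2+|A|^2\le\varepsilon^2(3C^2/2)^{1/\delta}.$$
Given $\delta$, choose $\varepsilon$ so small that at every maximizer $|A|<1/2$, and that $(x',p')=(x+w,(I+A)p)$ lies in $\Gamma_\eta$ whenever $(x,p)\in\Gamma_{\eta/2}$.

Let $(x,p)\in\Gamma_{\eta/2}$, with $|p|=1$, be a point of differentiability of $N_1$, and fix a maximizer. Let $(x_t,p_t)$ and $(x'_t,p'_t)$ be the characteristics through $(x,p)$ and $(x',p')$. Define
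$$w_t=x_t'-x_t,\qquad A_t=A+\big(p_t'-(I+A)p_t\big)p_t^{\top}/|p_t|^2.$$
Then $p_t'=(I+A_t)p_t$. By (S), $|\dot w_0|+|\dot A_0|\le C_2(|w|+|A|)$. Consequently the derivative of $\log\kappa(w_t,A_t)$ at $0$ has modulus at most $C_3\delta$, where $C_3$ depends only on $H$.

For small $t<0$, (9) gives
$$N_1(x_t,p_t)\ge\kappa(w_t,A_t)N_0(x'_t,p'_t)\ge\kappa(w_t,A_t)\,e^{\gamma t}N_0(x',p'),$$
with equality at $t=0$. Differentiating from the left and using homogeneity, we obtain
$$\{H,N_1\}\le(\gamma+C_3\delta)N_1\quad\text{a.e. on }\Gamma_{\eta/2}.$$
Fix $\delta$ with $\gamma+C_3\delta<\gamma'$.

*Step 2: mollification.* Let $\mu_\sigma$ be a smooth probability density supported in $|w|+|A|\le\sigma$. Put
$$N(x,p)=\int N_1(x+w,(I+A)p)\,\mu_\sigma(w,A)\,dw\,dA+\sigma|p|.$$
Near any $p_0\ne0$, write $p=B(p)p_0$ with $B(p)$ smooth and invertible. The substitution $w'=x+w$, $A'=(I+A)B(p)$ shows that $N$ is smooth. The term $\sigma|p|$ makes $N_{pp}$ positive definite on $p^\perp$. Since $N_p\cdot p=N>0$, we get $D_p^2(N^2)>0$. So $N$ is a co-metric.

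For fixed $(x,p)$ with $p\ne0$, the map $(w,A)\mapsto(x',p')$ is affine and onto. It pulls null sets back to null sets, so we may differentiate under the integral. By (S) and the Lipschitz bound on $N_1$, for $|p|=1$,
$$\{H,N\}(x,p)=\int\{H,N_1\}(x',p')\,\mu_\sigma\,dw\,dA+O(\sigma),$$
uniformly in $(x,p)$. For small $\sigma$ we have $N\ge|p|/(2C)$, and $(x',p')\in\Gamma_{\eta/2}$ whenever $(x,p)\in\Gamma_{\eta/4}$. Taking $\sigma$ small enough gives $\{H,N\}\le\gamma'N$ on $\Gamma_{\eta/4}$. ∎
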